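# The Cost of Truncation in Bandits with Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

Eick approximates the value of a discounted bandit with censored geometric lifetimes by committing to an arm once its posterior probability of being best reaches $\beta$. This paper finds the rate of convergence of that method. It also finds how many states are needed by any method that commits to one arm outside a stored set of states. The discount factor and the priors are fixed, the priors are beta with finite mean lifetime, and the information banks start empty.

With one unknown arm and one known arm, the error is $(1-\beta)^{\gamma+o(1)}$ as $\beta\to1$, and the least number of states giving error $e^{-d}$ is asymptotic to $Md^{5/2}$. The constants $\gamma>1$ and $M$ are explicit. With $k\ge2$ unknown arms whose prior mean lifetimes exceed $k-1$ periods, the exponent falls to 1 for every discount factor, and the least number of states is $d^{4k+o(1)}$. The exponent does not fall to 1 when responses are immediate.

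## 1. Introduction and Summary

### 1.1. Truncated Strategies

A trial admits one patient at each time $t=0,1,2,\dots$ and assigns that patient to one of several treatments, or arms. A patient on arm $i$ survives each period with probability $\theta_i$, independently of everything else given the parameters. The mean lifetime is thus $r_i=\theta_i/(1-\theta_i)$. Each assignment is made while some earlier patients may still be alive. The worth $W(\tau)$ of a strategy $\tau$ is the expected sum of the lifetimes, with weight $\alpha^t$ on the patient admitted at time $t$. Here $0<\alpha<1$.

This is the delayed response bandit of Eick (1985, 1988). I assume that the unknown $\theta_i$ have independent beta$(a_i,b_i)$ priors with $a_i>0$ and $b_i>1$. The state of an unknown arm is $(s,f,p)$, where $s$ counts patient periods survived, $f$ counts deaths, and $p$ counts living patients. Eick calls the living patients the information bank. Every unknown arm starts at $(0,0,0)$.

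Let $V^{(i)}$ be the greatest worth of a strategy that selects arm $i$ first, and let $V=\max_iV^{(i)}$. I consider the computation of $V^{(1)}$. If arm 1 is compared with a known arm, $V^{(1)}$ determines its dynamic allocation index. If all arms are unknown, their labels are arbitrary.

Section 4 of Eick (1985) proposes the following truncation. For $\beta>1/2$, wait for the first time $t\ge1$ at which some arm is best with posterior probability at least $\beta$, and select that arm ever after. Let $\tau_\beta$ be the best strategy that starts with arm 1 and obeys this rule. Put
$$
D(\beta)=V^{(1)}-W(\tau_\beta),\qquad \varepsilon=1-\beta,\qquad L=\log(1/\varepsilon).
$$
Eick also imposes a horizon $n$. It adds at most $O(\alpha^n)$ to the error, and I take it to be infinite unless stated otherwise. He gives an error bound linear in $\varepsilon$. His computations show rapid convergence and storage far below the $n^4/6$ words needed at $\beta=1$, and he suggests extending the method to two unknown arms.

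To ask whether a different truncation could do better, let $S$ be any set of states. An *$S$-strategy* starts with arm 1 and uses a single arm from the first time $t\ge1$ at which the state is outside $S$. It may choose that arm freely. The best $S$-strategy is found by dynamic programming with one value for each state of $S$. Define
$$
D(S)=V^{(1)}-\sup\{W(\tau):\tau\text{ is an }S\text{-strategy}\},\qquad
N(d)=\min\{|S|:D(S)\le e^{-d}\}.
$$

Upper bounds for horizon truncation with immediate responses appear in Berry and Fristedt (1985) and Wang (1997). For other models of delay, Hardwick, Oehmke and Stout (2006) compute optimal designs, Caro and Yoo (2010) study indices, and Guha, Munagala and Pál (2010) give constant-factor approximations. The closest work is Eick's Section 4. I know of no earlier lower bounds for $D(\beta)$ or $N(d)$. The changes of measure used below are standard in sequential analysis and large deviations; see Wald (1947).

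### 1.2. Summary of Results

Section 2 bounds the cost of a single selection and gives a counterexample to Eick's error bound as stated.

Section 3 treats one unknown arm and one known arm. Theorem 3.2 identifies, to first order, the states that a truncation must retain. Theorem 3.3 deduces that $N(d)\sim Md^{5/2}$. Theorem 3.4 says that $D(\beta)=\varepsilon^{\gamma+o(1)}$, and Corollary 3.5 gives the corresponding rate for the index. By Corollary 3.6, Eick's method has the optimal order of storage when $\beta$ and the horizon are chosen together.

Section 4 treats $k\ge2$ unknown arms with prior mean lifetimes above $k-1$. Theorem 4.1 says that
$$
D(\beta)=\varepsilon\exp\{-\Theta(L/\log L)\}.
$$
Theorem 4.2 says that no truncation improves on the $O(d^{4k})$ states of a plain horizon by more than a power of $\log d$. Proposition 4.4 shows that the slow convergence in Theorem 4.1 is caused by the delay.

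The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend on the fixed parameters of the bandit, but not on the strategy or the required accuracy. I write $X\asymp Y$ for $cY\le X\le CY$.

## 2. The Cost of a Single Selection

For an unknown arm in state $(s,f,p)$, put
$$
A=a+s,\qquad B=b-1+f,\qquad m=A/B.
$$
The posterior law of $r$ is that of $G/G'$, where $G$ and $G'$ are independent gamma variables with shapes $A$ and $B+1$. Its mean is $m$. When $B>1$ its variance is $m(m+1)/(B-1)$. Using the mean for $f\le1$ and the variance for $f\ge2$ gives
$$
E(r-m)^+\le\min\{m,\ 2(m+1)/\sqrt{f+1}\}. \tag{2.1}
$$
Living patients have distinct positive ages, so
$$
s\ge p(p+1)/2. \tag{2.2}
$$

By the usual dynamic programming argument, randomization and individual patient records do not increase any of the values defined above. In the lower bounds I therefore take strategies to be deterministic functions of the history of states.

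Let $g(x,i)=V(x)-V^{(i)}(x)\ge0$ be the cost of selecting arm $i$ in state $x$. If $\tau$ starts with arm 1, visits states $x_t$ and selects arms $i_t$, the dynamic programming equations telescope to
$$
V^{(1)}-W(\tau)=E_\tau\sum_{t\ge1}\alpha^t g(x_t,i_t). \tag{2.3}
$$
The remainder vanishes because $V(x)\le\sum_i m_i/(1-\alpha)$ and posterior means are martingales.

The first lemma says that it is costly to select an arm whose mean is clearly too low. For a known arm, $m_i=r_i$.

**Lemma 2.1.** In every state and for $j\ne i$,
$$
g(x,i)\ge m_j-m_i-\frac{\alpha}{1-\alpha}E(r_i-m_i)^+.
$$

*Proof.* Consider an auxiliary problem in which the current patient is omitted and arm $i$ is replaced by a known arm of mean $m_i$. Let $U$ be its value, discounted to the present.

In the original problem one may select $j$ and then ignore both that patient and all data from arm $i$. Hence $V^{(j)}\ge m_j+U$.

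If $i$ is selected first, bound its mean reward at each later use by $m_i+(r_i-m_i)^+$. Once the second term is separated off, the data from arm $i$ serve only as independent randomization. Therefore
$$
V^{(i)}\le m_i+U+\frac{\alpha}{1-\alpha}E(r_i-m_i)^+.
$$
Subtracting gives the result. □

The next lemma converts the probability of a wrong commitment into its expected cost.

**Lemma 2.2.** For two unknown arms in any state,
$$
E(r_j-r_i)^+\le C(1+m_i+m_j)P(r_j>r_i).
$$

*Proof.* The posterior density of $r$ is $\phi(v)\propto v^{A-1}(1+v)^{-A-B-1}$. Since $\{v(1+v)\phi(v)\}'=(A-Bv)\phi(v)$,
$$
E[r-m;\,r>v]=v(1+v)\phi(v)/B.
$$
Since $v^{B+2}\phi(v)$ increases, $P(r>v)\ge v\phi(v)/(B+1)$. Thus
$$
E[r;\,r>v]\le\{m+C(1+v)\}P(r>v).
$$
Apply this to arm $j$ with $v=r_i$ and take expectations. The variables $r_i$ and $P(r_j>r_i\mid r_i)$ have nonpositive covariance, because the second is a decreasing function of the first. This gives the result. □

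*Remark.* Theorem 4.1 of Eick (1985) cannot be used in place of such an estimate. For a known arm of mean $\kappa$ and horizon $n$, it implies that the error is at most
$$
\left\{\frac{(1-\beta)\alpha}{(1-\alpha)^2}+\frac{\alpha^n}{1-\alpha}\right\}E|r-\kappa|.
$$
Take $\alpha=.8$, $\beta=.95$, $n=30$, $\kappa=49$ and $(a,b)=(1,1.001)$. Then $Er=1000$ and the bound is below 1057. Whatever happens to the first patient, the posterior probability of $\theta>.98$ at time 1 is at most $(.02)^b(1+.98b)<.04$. The rule therefore commits to the known arm. Relative to always using arm 1, it loses $4(1000-49)=3804$.

## 3. One Unknown Arm

In this section arm 1 is unknown and arm 2 has known mean $\kappa>0$. All estimates are uniform for $\kappa$ in a compact subset of $(0,\infty)$. Put
$$
\lambda=\frac{\kappa}{1+\kappa},\qquad \ell=\log(1/\lambda),\qquad \rho=\log(1/\alpha).
$$
Let $\zeta$ be the positive root of
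$$
1-\lambda e^{-\zeta}=\alpha(1-\lambda)e^{\kappa\zeta}. \tag{3.1}
$$
There is exactly one, since the left side minus the right is concave, is positive at zero, and tends to $-\infty$.

For a state $x=(s,f,p)$, write
$$
y=s-\kappa f,\qquad u=s-p(p+1)/2.
$$
By (3.1), the likelihood ratio of $\theta_-=\lambda e^{-\zeta}$ to $\lambda$ is
$$
Q(x)=\alpha^f e^{-\zeta y}. \tag{3.2}
$$
I write $P_\theta$ and $E_\theta$ when the parameter is fixed at $\theta$, and $P$ and $E$ when it is drawn from the prior.

### 3.1. The States That Must Be Retained

Define
$$
J(s,f)=\sup_{0<\theta<1}\log\left\{\Big(\frac\theta\lambda\Big)^s\Big(\frac{1-\theta}{1-\lambda}\Big)^f\right\}.
$$
On the closed quadrant, $J$ is continuous, convex, nonnegative and homogeneous of degree one. It vanishes when $s=\kappa f$. Moreover,
$$
J(s+v,f)\le J(s,f)+\ell v\quad(v\ge0),\qquad J(s,f)\le\frac{y^2}{\kappa(s+f)}. \tag{3.3}
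$$
The second inequality is the chi-square bound on Kullback–Leibler divergence.

Let $Z(s,f)$ be the prior average of the likelihood ratio in the definition of $J$. Then
$$
(s+f+2)^{-C}e^{J(s,f)}\le Z(s,f)\le e^{J(s,f)}. \tag{3.4}
$$
For the lower bound, put $h=1/(s+f+2)$ and let $\hat\theta$ maximize the likelihood. On the interval $(1-h)\hat\theta+[0,h]$ the likelihood is at least $1/e$ times its maximum. That interval has prior mass at least $h^C$.

If $y\ge0$, the likelihood ratio is at most 1 on $[0,\lambda]$ and at least $1/e$ on $[(1-h)\lambda,\lambda]$. Consequently
$$
\log P(\theta<\lambda\mid x)=-J(s,f)+O(\log(s+f+2))\qquad(y\ge0). \tag{3.5}
$$

Since $m-\kappa=\{y+a-\kappa(b-1)\}/B$, Lemma 2.1 and (2.1) provide a constant $K$ such that
$$
g(x,2)\ge\frac c{f+1}\ \text{ if }y\ge K,\qquad
g(x,1)\ge\frac c{f+1}\ \text{ if }y\le-K\sqrt{f+1}. \tag{3.6}
$$

Let $\tau^*$ start with arm 1 and continue optimally. The next lemma limits how far deaths in the bank can carry its state below the line $s=\kappa f$.

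**Lemma 3.1.** There is a constant $K_1$ such that $\tau^*$ visits only states in
$$
\mathcal R=\{x:u\ge0,\ u\ge\kappa f-K_1\sqrt{f+1}\}.
$$

*Proof.* Suppose $(s,f,p)$ is visited at a time $t\ge1$, and put $h=\max(p,1)$. Let $(s',f',p')$ be the state in which the $h$th most recent selection of arm 1 was made. By (3.6), $s'\ge\kappa f'-K\sqrt{f'+1}$. This also holds for the forced first selection.

Exactly $h$ patients have entered since that state, so $f-f'\le p'+1$. If $p\ge1$, at least $j$ patients are alive after the period of the $j$th of these selections, since only $p-j$ enter later. Hence $s-s'\ge p(p+1)/2$, that is, $u\ge s'$. This is also true when $p=0$. By (2.2), $p'\le\sqrt{2u}$. Therefore
$$
u\ge\kappa f-\kappa(1+\sqrt{2u})-K\sqrt{f+1}.
$$
If $u\ge\kappa f$ there is nothing more to prove. Otherwise use $\sqrt{2u}\le\sqrt{2\kappa f}$. □

Define
$$
I(x)=J(u,f)+\rho f+\zeta(u-\kappa f)+(\ell+\zeta)\frac{p(p+1)}2.
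$$
By (3.3) and the definition of $\mathcal R$,
$$
I(x)\ge J(s,f)+\rho f+\zeta y\ge c(s+f)-C\qquad(x\in\mathcal R). \tag{3.7}
$$
The next theorem says that $e^{-I(x)}$ is, on the exponential scale, the cost of discarding $x$.

**Theorem 3.2.** Fix $0<\delta<1$. For all sufficiently large $d$, the following hold for every $S$.

(i) Suppose $S$ contains every $x\in\mathcal R$ with $I(x)\le(1+\delta)d$. Then following $\tau^*$ until the state leaves $S$, and selecting arm 1 thereafter, loses at most $e^{-d}$.

(ii) If $D(S)\le e^{-d}$, then $S$ contains every state with
$$
f\ge\delta d,\qquad u-\kappa f\ge\delta d,\qquad I(x)\le(1-\delta)d.
$$

*Proof of (i).* All probabilities refer to $\tau^*$. If it visits $x$, then some $p$ of the first $f+p$ patients on arm 1 have lifetimes at least $p,p-1,\dots,1$, in order of entry. So for every $\theta$,
$$
P_\theta(\text{visit }x)\le\binom{f+p}p\theta^{p(p+1)/2}.
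$$
Change the parameter to $\lambda$, optimize over $\theta$, and multiply by (3.2). This gives
$$
Q(x)P_\lambda(\text{visit }x)\le\binom{f+p}p e^{-I(x)}\le(f+1)^pe^{-I(x)}. \tag{3.8}
$$
For $x\in\mathcal R\setminus S$, (2.2) and (3.7) show that $p\log(f+1)=O(\sqrt{I(x)}\log I(x))$. For large $d$ the right side of (3.8) is therefore at most $e^{-(1+\delta/2)d}$.

Let $\sigma$ be the exit time from $S$. After $\sigma$, the two strategies differ only when $\tau^*$ selects arm 2, and this requires $y_t<K$. The loss is thus at most
$$
\kappa\sum_{t\ge1}\alpha^tP(\sigma\le t,\ y_t<K). \tag{3.9}
$$
On the event in (3.9) we have $-K_1\sqrt{f_t+1}\le y_t<K$. Hence $Z(s_t,f_t)\le C$ by (3.3) and (3.4). Also $\alpha^t\le\alpha^{f_t}\le e^{\zeta K}Q(x_t)$. Since $Q(x_t)$ is a $P_\lambda$-martingale,
$$
\alpha^tP(\sigma\le t,\ y_t<K)\le CE_\lambda[Q(x_t);\sigma\le t]=CE_\lambda[Q(x_\sigma);\sigma\le t].
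$$
Only $O(d^4)$ states are accessible by time $2d/\rho$. By Lemma 3.1 and (3.8), the terms of (3.9) up to that time total at most $Cd^5e^{-(1+\delta/2)d}$. The remaining terms total at most $Ce^{-2d}$. □

*Proof of (ii).* Suppose $x\notin S$ satisfies the three inequalities, and let $\tau$ be any $S$-strategy. Constants may now depend on $\delta$. We have $s,f=O(d)$ and $p=O(\sqrt d)$, and $\xi=u/f$ lies in a compact subset of $(\kappa,\infty)$. Put $h=\lceil d^{3/4}\rceil$ and $\xi_-=\theta_-/(1-\theta_-)<\kappa$.

Call a block of lifetimes *$v$-regular* if each is at most $d^{1/4}$ and, for every $j$, the sum of the first $j$ is within $d^{2/3}$ of $jv$. A block of $O(d)$ independent geometric lifetimes of bounded mean $v$ is $v$-regular with probability tending to one. This follows from Kolmogorov's inequality and a union bound.

Let $\mathcal G$ be the event that the successive lifetimes on arm 1 form the following five blocks.

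0. All arm 1 patients survive until their total survival first reaches $4d^{2/3}$. All of them, including any new patient, die in the next period. Since $\tau$ is deterministic and starts with arm 1, this prescribes a definite list of lifetimes. It takes $O(d^{2/3})$ periods and leaves a state $(s_0,f_0,0)$ with $4d^{2/3}\le s_0\le5d^{2/3}$ and $f_0=O(d^{1/3})$.
1. The next $f-f_0-h$ lifetimes are $\xi$-regular.
2. The next $h$ lifetimes are fixed, as a function of their predecessors, to bring the total to $u$, with the $j$th at most $h-j$. This is possible because the required sum is $\xi h+O(d^{2/3})$, which lies between 0 and $h(h-1)/2$.
3. The next $p$ lifetimes are $p,p-1,\dots,1$.
4. The next $n=\lceil(y+h)/(\kappa-\xi_-)\rceil$ lifetimes are $\xi_-$-regular.

Suppose $\mathcal G$ occurs and arm 1 is selected continually after block 0. The state is $(u,f,0)$ after block 2 and is $x$ after block 3. During block 1 the unobserved parts of the lifetimes total at most $d^{1/2}$. After $j$ of its patients, therefore,
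$$
y_t\ge d^{2/3}+(\xi-\kappa)j.
$$
At the end of block 1 this is at least $\delta d-O(h)$. Block 2 lowers $y_t$ by at most $O(h)$, and block 3 does not lower it. Thus $y_t\ge K$ from the end of block 0 through the visit to $x$.

If $\tau$ selects arm 2 at one of these times, its first such selection costs at least $c/d$ by (3.6). Otherwise it selects arm 1 at $x\notin S$ and must continue to do so. Block 4 then ends at a time $T=f+n+O(h)$, with
$$
y_T\le y-(\kappa-\xi_-)n+O(d^{2/3})\le-h/2.
$$
By (3.6), selecting arm 1 at time $T$ costs at least $c/d$. Combining the cases in (2.3),
$$
V^{(1)}-W(\tau)\ge(c/d)\,\alpha^TP(\mathcal G). \tag{3.10}
$$

By (3.4), $P(\mathcal G)\ge d^{-C}P_\lambda(\mathcal G)$. Under $P_\lambda$, blocks 0 and 2 each contribute a factor $e^{-O(h)}$. Changing the parameter from $u/(u+f)$ to $\lambda$ shows that block 1 contributes at least $e^{-J(u,f)-O(h)}$. Block 3 contributes $e^{-\ell p(p+1)/2-O(h)}$. Changing the parameter from $\theta_-$ to $\lambda$ and using (3.2) shows that block 4 contributes at least $\alpha^{-n}e^{-\zeta y-O(h)}$.

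The right side of (3.10) is therefore at least $e^{-I(x)-O(h)}$, uniformly in $\tau$. For large $d$ this gives $D(S)\ge e^{-(1-\delta/2)d}>e^{-d}$. □

### 3.2. Minimum Storage

Counting the states in Theorem 3.2 gives the least possible storage, including its constant.

**Theorem 3.3.** As $d\to\infty$, $N(d)\sim Md^{5/2}$, where
$$
M=\frac4{15}\sqrt{\frac2{\ell+\zeta}}\int_\kappa^\infty\frac{d\xi}{\{J(\xi,1)+\rho+\zeta(\xi-\kappa)\}^2}
$$
and
$$
J(\xi,1)=\xi\log\frac\xi\kappa-(1+\xi)\log\frac{1+\xi}{1+\kappa}.
$$

*Proof.* Use the integer coordinates $(u,f,p)$. Divide $u$ and $f$ by $d$, and divide $p$ by $\sqrt d$. Then $I/d$ converges, uniformly on bounded sets, to the convex function
$$
\bar I=J(u,f)+\rho f+\zeta(u-\kappa f)+(\ell+\zeta)p^2/2.
$$
Work in the nonnegative orthant. For large $d$, the states required in part (i) of Theorem 3.2 lie in
$$
\{u\ge\kappa f-\delta,\ \bar I\le1+\delta\}.
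$$
Those in part (ii) include all scaled lattice points of
$$
\{f\ge\delta,\ u\ge\kappa f+\delta,\ \bar I\le1-2\delta\}.
$$
Both regions are compact and convex. Count their lattice points and let $\delta\to0$. It follows that $N(d)/d^{5/2}$ tends to the volume of $\{u\ge\kappa f,\ \bar I\le1\}$.

To evaluate this volume, integrate over $p$, substitute $u=\xi f$, and use $\int_0^1v\sqrt{1-v}\,dv=4/15$. □

### 3.3. The Rate of Convergence in $\beta$

The next theorem gives the exact exponent of Eick's approximation.

**Theorem 3.4.** As $\beta\to1$,
$$
D(\beta)=(1-\beta)^{\gamma+o(1)},\qquad \gamma=1+\zeta/\ell.
$$

*Remark.* When $\kappa=1$, equation (3.1) gives
$$
\gamma=1-\log_2(1-\sqrt{1-\alpha}).
$$
For Eick's Table 4.1, where $\kappa=1$ and $\alpha=.8$, the exponent is about 1.855.

*Proof.* Let $S$ consist of the states in which the rule does not require a commitment. Then $\tau_\beta$ is an $S$-strategy.

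For the lower bound, fix $\eta>0$ and take
$$
s=\lceil(1+\eta)L/\ell\rceil,\qquad f=\lceil\eta'L\rceil,\qquad p=0.
$$
Since $J(s,0)=\ell s$, continuity and homogeneity allow $\eta'>0$ to be chosen so that, for large $L$,
$$
J(s,f)\ge(1+\eta/2)L,\qquad y\ge cL,\qquad I(x)\le(1+2\eta)\gamma L.
$$
By (3.5), $x\notin S$. Theorem 3.2(ii), with $d=(1+3\eta)\gamma L$ and $\delta$ small, gives $D(\beta)\ge D(S)>e^{-d}$.

For the upper bound, first consider states with $|y|\le K_1\sqrt{f+1}$. On these, both $P(\theta>\lambda\mid x)$ and $P(\theta<\lambda\mid x)$ are bounded away from zero. For large $f$ this follows from the normal approximation to the beta distribution, and bounded $f$ allows only finitely many posteriors. Also, $P(\theta>\lambda\mid x)$ increases with $s$.

For small $\varepsilon$, therefore, every $x\in\mathcal R\setminus S$ has $y\ge0$ and requires commitment to arm 1. Thus the strategy in Theorem 3.2(i) obeys Eick's rule. At such a state (3.3) gives $J(s,f)\le\ell y$. By (3.5) and (3.7),
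$$
I(x)\ge\gamma J(s,f)\ge\gamma L-C\log(s+f+2).
$$
Using (3.7) once more gives $I(x)\ge\gamma L-O(\log L)$. Theorem 3.2(i) now applies with $d=(1-2\delta)\gamma L$, for any small $\delta>0$. □

With an empty bank, selecting the known arm leaves the state unchanged. The dynamic allocation index $\Lambda$ is therefore the root in $\kappa$ of $V^{(1)}=\kappa/(1-\alpha)$. Since $W(\tau_\beta)$ need not be continuous in $\kappa$, I define the truncated index by
$$
\Lambda_\beta=\sup\{\kappa:W(\tau_\beta)\ge\kappa/(1-\alpha)\}.
$$

**Corollary 3.5.** As $\beta\to1$, $\Lambda-\Lambda_\beta=(1-\beta)^{\gamma+o(1)}$, with $\gamma$ evaluated at $\kappa=\Lambda$.

*Proof.* The function $U(\kappa)=V^{(1)}-\kappa/(1-\alpha)$ is a supremum of affine functions with slopes in $[-1/(1-\alpha),-1]$, and $U(\Lambda)=0$. The inequality defining $\Lambda_\beta$ is $U(\kappa)\ge D(\beta)$.

Fix a small $\eta>0$. Theorem 3.4 is locally uniform in $\kappa$, and its exponent is continuous. For small $\varepsilon$ the inequality therefore holds at $\kappa=\Lambda-\varepsilon^{\gamma-\eta}$ and fails for all $\kappa>\Lambda-(1-\alpha)\varepsilon^{\gamma+\eta}$. □

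**Corollary 3.6.** For large $d$, Eick's method with $\beta=1-e^{-2d}$ and horizon $n=\lceil2d/\rho\rceil$ has error at most $e^{-d}$ and stores $O(d^{5/2})$ states.

*Proof.* The error is at most $D(\beta)+C\alpha^n\le e^{-d}$. A stored state has $f\le n$. By (3.5), it also has either $y<0$ or $J(s,f)\le2d+C\log(s+f+2)$. Taking $\theta=\sqrt\lambda$ gives $J(s,f)\ge\ell s/2-Cf$. Hence $s=O(d)$ in both cases, and $p=O(\sqrt d)$ by (2.2). □

## 4. Several Unknown Arms

Now let there be $k\ge2$ arms, all unknown. For the lower bounds I assume
$$
\frac{a_i}{b_i-1}>k-1,\qquad i=1,\dots,k. \tag{4.1}
$$
For two arms, this says that each prior mean lifetime exceeds the time between arrivals. The next two theorems show that neither the fast convergence nor the polynomial saving in storage carries over from Section 3.

**Theorem 4.1.** Assume (4.1). For every $0<\alpha<1$ there are constants $c,C>0$ such that, for $\beta$ near 1,
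$$
\varepsilon e^{-CL/\log L}\le D(\beta)\le\varepsilon e^{-cL/\log L}.
$$

**Theorem 4.2.** Assume (4.1). For every $0<\alpha<1$ there are constants $c,C>0$ such that, for large $d$,
$$
c(d/\log d)^{4k}\le N(d)\le Cd^{4k}.
$$

The upper bounds do not need (4.1). Both lower bounds start from the construction in Section 4.1.

### 4.1. Filling the Information Banks

Fix $0<\eta\le1$ so that every prior mean exceeds $k-1+3\eta$. Call a selection at a time $t\ge1$ a *mistake* if its cost $g$ exceeds $\eta$. If selecting $i$ is not a mistake, Lemma 2.1 gives, for every $j$,
$$
m_j\le m_i+\eta+\frac{C(m_i+1)}{\sqrt{f_i+1}}\le C(m_i+1). \tag{4.2}
$$
In particular, for large $n$,
$$
m_j\le(1+Cn^{-1/2})m_i\qquad\text{if }f_i\ge n\text{ and }m_i\ge cn. \tag{4.3}
$$

A *script* prescribes the number of deaths on each arm in each period, in response to the selections made. Against a given strategy it produces a single history of states. If this history reaches a mistake at time $t$ and has probability $\pi$ up to then, the strategy loses at least $\eta\alpha^t\pi$ by (2.3).

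**Lemma 4.3.** Assume (4.1). For large $n$ there is a script with the following property. Within $Cn$ periods, either a mistake occurs or a state is reached in which every arm has
$$
p_i=n,\qquad n^2/2\le A_i\le Cn^2,\qquad B_i\le Cn.
$$

*Proof.* Suppose there is no mistake. At first, keep the first patient on each arm alive and let all other patients die in their first period.

While some arm is unused, (4.2) shows that a selected arm has either $f_i\le C$ or $m_i\ge k-1+\eta$. Since $A_i\le a_i+t$, each used arm has been selected at most $t/(k-1+\eta)+C$ times by time $t$. At most $k-1$ arms have been used, so
$$
t\le\frac{(k-1)t}{k-1+\eta}+C.
$$
Thus every bank has one patient after a bounded time.

From then on, keep a new patient alive if the bank on that arm is below $n$, and otherwise let that patient die at once. Nobody else dies. While some bank $p_j$ is below $n$, we have $f_j\le C$ and $s_j\ge t-C$, so $m_j\ge ct$. For $t\ge C$, (4.2) then requires a selected arm to have $m_i\ge ct$. As $A_i\le a_i+nt$, this implies $B_i\le Cn$.

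Each arm is therefore selected $O(n)$ times before all banks are full. The bounds on $A_i$ follow from the elapsed time and (2.2). □

### 4.2. The Rate of Convergence

*Proof of the upper bound in Theorem 4.1.* Follow an optimal strategy after the first selection, until the time $\sigma$ at which the rule requires commitment to an arm $i^*$. By Lemma 2.2 and optional stopping for the nonnegative martingales $m_j$,
$$
E\Big[\sum_j(r_j-r_{i^*})^+;\ \sigma<\infty\Big]\le C\varepsilon. \tag{4.4}
$$

At time $t\ge1$ every arm has $s\le t^2$ and $f\le t$. Put $h=1/(6t^2)$. For $j\ne i$, consider the event
$$
1-\theta_j\in(h,2h),\qquad 1-\theta_i\in(2h,3h).
$$
On this event arm $i$ is not best. Each posterior density is at least the prior density times $\theta^s(1-\theta)^f$, so the event has posterior probability at least $e^{-Ct\log(t+1)}$. Hence $\sigma\ge cL/\log L$. By (4.4), the loss is at most $C\varepsilon\alpha^{cL/\log L}$. □

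*Proof of the lower bound in Theorem 4.1.* The script will make arm 1 appear almost certainly best while another arm still has a large bank. Survival in that bank then reverses the comparison.

Let $n$ be large and put $T=n^4$. The value of $n$ is chosen after Stage 1. To *hold* a bank at a given size means that exactly one patient on that arm dies whenever it is selected, and none dies otherwise. Run the script of Lemma 4.3 against $\tau_\beta$, and then the following stages, stopping at the first mistake. The assertions in each stage assume that no mistake has yet occurred.

**Stage 1: many deaths on every arm but one.** Let the bank on arm 1 die, and let its later patients die at once. Hold the other banks at $n$.

For $i\ge2$ we have $A_i\ge cnt$, so $m_i\ge cn$. The number $A_1\asymp n^2$ stays fixed. By (4.2), arm 1 is selected only while $B_1\le Cn$. It is thus selected $O(n)$ times, and
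$$
n\le f_1\le Cn,\qquad m_1\asymp n.
$$

Let $t'\le T+Cn$ be the first time at or after $T$ when another arm is selected. In that period, cut the banks on arms $2,\dots,k$ to $\lfloor\delta n\rfloor$, and hold them there afterwards. The stage ends at the next time $t_1$ at which arm 1 is selected.

An arm selected at a time $t\in[t',t_1)$ has $m_i\ge c_1n$ by (4.2), with $c_1$ independent of $\delta$. It also has $A_i\le2nT+\delta nt$. Each selection adds a death, so summing the resulting bounds on $B_i$ gives
$$
t-t'\le k(2T+\delta t)/c_1+k.
$$
Fix $\delta=\min\{1/2,c_1/(2k)\}$. Then $t_1\le CT$.

At $t_1$, the selection of arm 1 implies $m_i\le Cn$ for all $i$. Hence
$$
A_i\asymp nT,\qquad f_i\asymp T,\qquad m_i\asymp n\qquad(i\ge2). \tag{4.5}
$$
Put $m^*=\max_{i\ge2}m_i$ and $F=\min_{i\ge2}f_i$, both at time $t_1$. I claim that at this time
$$
m_1=(1+O(n^{-1/2}))m^*,\qquad f_j\le(1+Cn^{-1/2})F\quad(j\ge2). \tag{4.6}
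$$
For the first assertion, apply (4.3) at $t_1-1$ and at $t_1$. The intervening period changes each mean by a factor $1+O(n/T)$.

For the second, consider the last selection of arm $j$ before $t_1$. At most $n+1$ of its deaths occur from then on, so this selection is made at a time at least $cT$. Arms $2,\dots,k$ have had equal banks throughout the stage. Thus $A_i/A_j=1+O(n/T)$ at that time for $i\ge2$, and (4.3) gives $B_j\le(1+Cn^{-1/2})B_i$. This proves (4.6).

**Choice of scales.** By (4.5), $F\ge c_2T$ for a constant $c_2$. Take $n$ to be the least integer with
$$
c_2n^4\log n\ge3\log(k/\varepsilon).
$$
Then $T\asymp L/\log L$. At time $t_1$, set
$$
H=\lceil C_0\,n\,(k/\varepsilon)^{1/F}\rceil, \tag{4.7}
$$
where $C_0\ge1$ is the constant in (4.8) below. For small $\varepsilon$ we have $n\le H\le n^{3/2}$. The estimates leading to (4.8) are uniform over this range of $H$, so the definition is not circular.

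Stages 2 to 4 will last $O(n^{11/4})$ periods, with banks of size at most $H$ on arms $2,\dots,k$. Over any such interval, (4.5) persists and each $m_i$, $i\ge2$, changes by a factor $1+O(n^{-3/4})$.

**Stage 2: arm 1 falls behind but keeps a survivor.** Starting with the period at $t_1$, let all patients on the other arms die, and keep those on arm 1 alive. In the period when arm 1 receives its $q$th patient of this stage, let all but one of them die. Here $q=\lfloor\delta'n\rfloor$, with $\delta'$ a small constant.

Until that last period, $B_1$ is fixed and $A_1$ increases by at least one per period. Within $O(n^{3/2})$ periods, either the stage is over or $m_1$ exceeds $(1+Cn^{-1/2})m^*$. In the latter case (4.3) forces arm 1 to be selected until the stage ends, at most $q$ periods later.

In either case, (4.6) shows that $A_1$ grows during the stage by a factor at most $1+o(1)+C\delta'^2$. The final deaths multiply $B_1$ by at least $1+c\delta'$. For a sufficiently small fixed $\delta'$, the stage ends with
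$$
m_1\le(1-c)m^*,\qquad p_1=1,\qquad A_1\asymp n^2,\qquad B_1\asymp n.
$$

**Stage 3: a large bank on another arm.** Let nobody die until some bank has size $H$. In $kH=o(n^2)$ periods, the single survivor changes $m_1$ by a factor $1+o(1)$. Thus (4.3) prevents the selection of arm 1, and the stage ends within $kH$ periods. Relabel the arm with bank $H$ as arm 2.

**Stage 4: commitment to arm 1.** Keep those $H$ patients alive, and keep all patients on arm 1 alive. Let all other patients die at once. Continue until $A_1\ge HT$.

Within $O(n^2)$ periods, $m_1$ exceeds $2m^*$. Only arm 1 can be selected after that. The stage therefore lasts $O(\sqrt{HT})=O(n^{11/4})$ periods, and it ends with
$$
HT\le A_1\le2HT,\qquad B_1\asymp n,\qquad H\le p_1\le C\sqrt{HT}.
$$

At this time let $i\ge2$ and $f=f_i\asymp T$. The gamma representation gives
$$
Er_i^f=\prod_{l=0}^{f-1}\frac{A_i+l}{B_i-l}\le\frac{(A_i+f)^f}{f!}\le(Cn)^f,
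\qquad
Er_1^{-f}=\prod_{l=1}^f\frac{B_1+l}{A_1-l}\le(C/H)^f.
$$
By independence and Markov's inequality,
$$
P(r_i>r_1\mid x)\le(C_0n/H)^{f_i}. \tag{4.8}
$$
Since $f_i\ge F$, (4.7) makes this at most $\varepsilon/k$. Hence $\tau_\beta$ is committed by now. Unless its present selection is a mistake, it is committed to arm 1.

**Stage 5: reversal.** Cut the bank on arm 1 to $H$ and hold it there. Keep the $H$ patients on arm 2 alive. After $vT$ periods, where $v\ge1$ is an integer,
$$
m_1\le\frac{(2+v)HT}{vT}\le3H,\qquad m_2\ge cvH.
$$
For a sufficiently large constant $v$, selecting arm 1 violates (4.2). Thus the script always produces a mistake by time $CT$.

**Probability of the history.** Given the parameters, the history up to the first mistake has probability $\prod_i\theta_i^{s_i}(1-\theta_i)^{f_i}$ times a product of binomial coefficients. These count which patients die in each period.

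Call a death *routine* if it is the single death that holds a bank at its size in Stage 1 or Stage 5. Its binomial coefficient is at least $\delta n$ in Stage 1 and at least $H$ in Stage 5. All but $O(n^{11/4})$ deaths are routine.

If the mistake precedes Stage 4, put $\nu_i=n$ for all $i$. Otherwise put $\nu_1=\nu_2=H$ and $\nu_i=n$ for $i\ge3$. In both cases $s_i\le C\nu_iT$. Restrict the parameters to
$$
1/(2\nu_i)\le1-\theta_i\le1/\nu_i,\qquad i=1,\dots,k.
$$
This event has prior probability at least $n^{-C}$. On it, the survival factors and the nonroutine deaths together contribute at least $e^{-CT}$.

Each routine death, with its binomial coefficient, contributes at least a positive constant. The only exception is arm 2 in the second case, where each contributes at least $cn/H$. The probability is thus at least $e^{-CT}$ in the first case. In the second, (4.6) and (4.7) show that it is at least
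$$
e^{-CT}(n/H)^{(1+Cn^{-1/2})F}\ge e^{-CT}(\varepsilon/k)^{1+Cn^{-1/2}}\ge\varepsilon e^{-CT}.
$$
The last step uses $L=O(T\log n)$. Equation (2.3) now gives $D(\beta)\ge\varepsilon e^{-CT}$, and $T\asymp L/\log L$. □

### 4.3. Minimum Storage

*Proof of Theorem 4.2.* For the upper bound, retain all states accessible by time $\lceil2d/\rho\rceil$. There are $O(d^{4k})$ of them, and the error is $O(e^{-2d})$.

For the lower bound, suppose $D(S)\le e^{-d}$, and choose an $S$-strategy $\tau$ that loses at most $2e^{-d}$. Every possible history of length $O(n)$ has probability at least $e^{-O(n\log n)}$. To see this, restrict each $1-\theta_i$ to $[n^{-2}/2,n^{-2}]$. The scripts below have length $O(n)$. If $n=\lfloor cd/\log d\rfloor$ with $c$ small, (2.3) shows that $\tau$ makes no mistake along any of them.

**Equalizing the means.** Run the script of Lemma 4.3. Let all banks die, and then let new patients die at once until each arm has been selected again. The numbers $A_i\asymp n^2$ stay fixed. While some arm awaits selection, its mean is at least $cn$, so (4.2) permits only arms with $B_i\le Cn$. This step therefore takes $O(n)$ periods.

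The means do not increase during this step. Applying (4.3) at each arm's last selection shows that it ends with empty banks and
$$
A_i\asymp n^2,\qquad n\le B_i\le Cn,\qquad \log m_i-\log m_j=O(n^{-1/2}).
$$
Denote these values of $B_i$ by $B_i^0$.

Choose a constant $c_3>0$ with $16c_3B_i^0\le n$ for all $i$. Let $\delta>0$ be a small constant and put $w=c_3\delta$. The rest of the script takes $O(\delta n)$ periods, so survival changes each $\log m_i$ by only $O(\delta^2)$. The comparisons of logarithms below are all correct up to $O(\delta^2)+o(1)$. Fix $\delta$ so that these errors are below $w/10$ for large $n$.

**Prescribing the numbers of patients.** Choose any integers $q_i\in[\delta n,2\delta n]$. Keep all new patients alive, except in the period when arm $i$ receives its $q_i$th new patient. In that period let $\lfloor wB_1^0\rfloor$ of its patients die if $i=1$, and $\lfloor3wB_i^0\rfloor$ if $i\ge2$.

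These deaths lower $\log m_i$ by $w$ or $3w$, respectively. By (4.3), an arm that has met its quota cannot be selected while another has not. So after $\sum_iq_i$ periods, arm $i$ has received exactly $q_i$ new patients. Each bank has size at least $3\delta n/4$, and $\log m_1$ leads the others by $2w$.

**Varying deaths and survival.** Continue for
$$
h=\lfloor(w/2)\min_iB_i^0\rfloor\asymp n
$$
periods. On each arm let any number $e_i\in[h/2,h]$ of the patients already in its bank die, at arbitrary times in this interval. Keep everyone else alive. These deaths lower each $\log m_i$ by at most $w/2$. Hence arm 1 is selected throughout the interval and in its final state.

A death in the $j$th period from the end removes $j$ periods of survival. The total removed on arm $i$ can thus be any integer between $e_i$ and $e_ih$. This gives at least $ch^3$ final pairs $(s_i,f_i)$ for each arm, and they can be chosen separately for the $k$ arms. Different quota vectors give different vectors of totals $f_i+p_i$. Altogether, $\tau$ reaches at least $cn^{4k}$ distinct final states.

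**Each final state must be stored.** In each of these states, $\log m_1-\log m_2$ is at most $5w/2$, up to the stated error. The bank on arm 1 has size at least $\delta n/2\ge8wB_1^0$. Let $\lceil4wB_1^0\rceil$ of its patients die in the next period, with no other deaths. This lowers $\log m_1$ by $4w$, so selecting arm 1 again would be a mistake.

Thus $\tau$ selects arm 1 in each final state and, with positive probability, a different arm one period later. All these states must belong to $S$. Hence $|S|\ge cn^{4k}$. □

### 4.4. Comparison with Immediate Responses

The reversal in Theorem 4.1 comes from patients on an arm that is no longer being selected. The next proposition shows that the exponent exceeds 1 when there are no such patients.

**Proposition 4.4.** Keep the priors and the discount factor, but suppose each lifetime is revealed before the next selection. Then there is $c>0$ such that $D(\beta)\le\varepsilon^{1+c}$ for $\beta$ near 1.

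*Proof.* The posteriors have the same form, with $f$ the number of patients treated. Lemmas 2.1 and 2.2 and inequality (4.4) remain valid.

Follow an optimal strategy after the first selection, and suppose the rule calls for arm $i$ at time $\sigma$. Let $t\ge\sigma$ be the first time the optimal strategy selects another arm $j$, if there is such a time. Lemma 2.1 and (2.1) give $m_i(t)\le m_j(t)/(1-\alpha)$. The state of arm $j$ has not changed since $\sigma$, so
$$
A_i(\sigma)\le A_i(t)\le Ct\,m_j(\sigma).
$$

Now use the posterior at time $\sigma$. In the representation $r_j=G/G'$, the events $G\ge A_j/2$ and $G'\le2(B_j+1)$ have probabilities bounded below, by the Paley–Zygmund and Markov inequalities. Hence $P(r_j>cm_j)\ge c$.

A gamma variable of shape at least one exceeds $z$ with probability at least $e^{-z}$. Together with Markov's inequality for the numerator, this gives $P(r_i\le v)\ge\frac12e^{-2A_i/v}$. Taking $v=cm_j$, we obtain
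$$
\varepsilon\ge P(r_j>r_i)\ge ce^{-Ct}.
$$
So the commitment changes no selection before time $cL$. By (4.4), its cost is at most $C\varepsilon\alpha^{cL}$. □

## 5. Discussion

For one unknown arm with a beta prior, the rapid convergence that Eick observed has exponent $1+\zeta/\ell$. This depends on $\alpha$ and $\kappa$, but not on the parameters of the prior. A suitable choice of $\beta$ reduces storage from order $d^4$ to order $d^{5/2}$, and another choice of retained states can improve only the constant.

For several unknown arms satisfying (4.1), the same rule has exponent 1, however heavy the discounting. Every truncation with error $e^{-d}$ must then retain $d^{4k-o(1)}$ states.

These results are asymptotic in the accuracy, with the bandit fixed. The storage bounds concern methods that commit to one arm outside the stored set, and they do not exclude other representations of the value function. I have not determined whether the logarithmic factor in Theorem 4.2 can be removed, or what the exact rates are when (4.1) fails.
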